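# Ghost samples and a maximal inequality for binned strongly mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ observations whose strong mixing coefficients are $O(\ell^{-\rho})$ for some $\rho>0$. They are grouped into $m$ bins with $\log m=o(\log^2n/\log\log n)$, which covers any polynomial number of bins. Put $\kappa=\min\{1/2,\rho/(1+\rho)\}$. For identically distributed observations, we show that a simple random subsample of size $n^{\kappa-\epsilon}$ can be coupled to coincide with an independent sample with probability tending to one. When $m$ is a large enough power of $n$, no procedure can improve the exponent $\kappa$. We also show that the empirical means of any finite class $\mathcal G$ of $[0,1]$-valued functions of the bins converge uniformly, in expectation, at rate $n^{o(1)}(\log(2|\mathcal G|)/n)^{\kappa}$. For $\rho\ge1$ this is the rate for independent data up to the factor $n^{o(1)}$, even for exponentially large classes. Both results can fail when $\log m$ is of order $\log^2n$.

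Keywords: Strong mixing; Coupling; Binned data; Maximal inequality; Mutual information; Mode estimate.

## 1. Introduction

Many estimators use the observations only through the bins in which they fall. Examples are the histogram, the frequency polygon (Scott, 1985) and the mode estimate obtained by maximizing it. Under strong mixing their theory has been developed one estimator at a time, each with its own condition on the mixing rate, see (Carbon et al., 1997), (Yang, 2015) and (Younso, 2023). The last paper suggests a more general method. The proofs of its Lemma 3.3 and Theorem 4.3 pass from the data to a *ghost* sample of independent variables with the same density, with reference to the coupling lemma of (Bradley, 1983). If the data, or a large part of them, could be made equal to a ghost sample, all distributional results for independent data would transfer at once.

The known couplings do not achieve this. Suppose that the mixing coefficient at lag $\ell$ is $O(\ell^{-\rho})$. Under the stronger condition of absolute regularity, the lemma of (Berbee, 1979) makes $o(n^{\rho/(1+\rho)})$ equally spaced observations independent. Under strong mixing, Bradley's coupling of a variable with $m$ values costs an extra factor of order $\sqrt m$, and gives nothing once $m\ge n^{2\rho}$.

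The same gap appears in the theory of empirical processes. Under absolute regularity, a class of functions enters the bounds through the logarithm of its size (Yu, 1994; Deb and Mukherjee, 2024). This is also true under geometric strong mixing (Merlevède et al., 2009; Alvarez and Pinto, 2023). Under polynomial strong mixing, tail bounds are only polynomial (Rio, 2017). General results then require classes of polynomial complexity (Andrews and Pollard, 1994; Scholze and Steland, 2024), and the exponent $\rho$ required in density estimation often grows with the dimension (Hansen, 2008; Ammous et al., 2023).

Our aim is to determine how much of this gap remains for binned data. Let $\kappa=\min\{1/2,\rho/(1+\rho)\}$ and let the number of bins satisfy $\log m=o(\log^2n/\log\log n)$. We prove the following.

- For identically distributed data, a random subsample of size $n^{\kappa-\epsilon}$ is asymptotically a ghost sample. One of size $n^{1-\epsilon}$ differs from a ghost sample in a vanishing fraction of its points (Theorem 4.3).
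- On the full sample, a maximal inequality holds with logarithmic dependence on the number of functions, up to a factor $n^{o(1)}$ (Theorem 4.4).
- The exponent $\kappa$ for ghost samples is optimal when $m$ is a large power of $n$ (Theorem 4.5). The condition on $m$ is optimal up to the factor $\log\log n$ (Theorem 4.6).

Neither stationarity nor bounded joint densities are assumed.

The positive results come from one inequality, which bounds the bias of a data-dependent function by its mutual information with the data. For independent data such bounds are due to (Russo and Zou, 2016). To prove it, we condition the function alternately on the past and on the future. Strong mixing makes it shrink at each round, by the covariance inequality of (Dehling and Philipp, 1982). Conditioning changes the bias little if the function carries little information, an idea close to the delayed prediction argument of (Abélès et al., 2024). The difficulty is that the conditioned function may carry much more information than the original. We compress it with multiplicative updates in the manner of (Hardt and Rothblum, 2010).

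## 2. Notations and assumptions

Let $X=(X_1,\dots,X_n)$ be a sequence whose law may depend on $n$, and let $P_t$ be the law of $X_t$. For two $\sigma$-algebras, put $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, over $A\in\mathcal A$ and $B\in\mathcal B$. Define
$$\alpha(\ell)=\max_t\alpha\big(\sigma(X_s:s\le t),\sigma(X_s:s\ge t+\ell)\big),$$
$$a(\ell)=\sum_{t=1}^n\alpha\big(\sigma(X_s:s<t),\sigma(X_s:s\ge t+\ell)\big).$$
Both sequences are nonincreasing, and $a(\ell)\le n\alpha(\ell)$. We use the following assumptions.

**H1.** $\alpha(\ell)\le C_0\ell^{-\rho}$ for all $\ell\ge1$, with $C_0$ and $\rho>0$ fixed. We put $r=\min(\rho,1)$, so that $\kappa=r/(1+r)$.

**H2.** The $X_t$ take values in $[m]=\{1,\dots,m\}$, where $\log m=o(\log^2n/\log\log n)$.

**H3.** The $X_t$ have a common law $P$.

**H4.** The $X_t$ have a common density $f$ on $\mathbb R^d$ with $|f(x)-f(x')|\le C_1|x-x'|^\eta$ and $\int|x|^\gamma f(x)dx\le C_1$, for fixed $d$ and $C_1,\eta,\gamma>0$.

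H4 replaces H2 and H3 in the two corollaries. It is implied by the Lipschitz and moment assumptions of (Younso, 2023). Factors written $n^{o(1)}$ depend only on $n$, $m$ and the constants in these assumptions.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence, in natural logarithms. When the $X_t$ take values in $[m]$, we let $Q$ be any number with $Q\ge\max(nm,16)$ and set
$$\Lambda=\Lambda(Q)=\exp\big(C\sqrt{\log Q\,\log\log Q}\big).$$
Here $C$ is a large absolute constant, which may change from one statement to another. Under H2, $\Lambda(nm)=n^{o(1)}$.

An *array* is a family of random variables $g=(g_t(x))_{t\in[n],x\in[m]}$, which may depend on $X$ in any way. Put
$$N(g)=\sum_t\mathbb E\,g_t(X_t),\qquad N_0(g)=\sum_t\sum_xP_t(x)\,\mathbb E\,g_t(x).$$
We call $B(g)=N(g)-N_0(g)$ the *bias* of $g$ and $M(g)=N(g)+N_0(g)$ its *mass*. A deterministic array has no bias. A random set $A\subset[n]\times[m]$ is identified with its indicator, and $A_t=\{x:(t,x)\in A\}$.

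## 3. Preliminaries

In this section the $X_t$ take values in $[m]$, and none of H1–H4 is assumed. The first lemma is a form of the inequality of (Dehling and Philipp, 1982).

**Lemma 3.1.** *Let $\xi,\zeta$ take values in the unit ball of a Hilbert space and be measurable with respect to finite $\sigma$-algebras $\mathcal A,\mathcal B$. Then $|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le8\alpha(\mathcal A,\mathcal B)$.*

In the next three lemmas, $(\mathcal F_t)$ is one of the following:

- the *forward* family $\mathcal F_t=\sigma(X_s:s<t)$, in which case we put $\ell=1$;
- the *backward* family $\mathcal F_t=\sigma(X_s:s\ge t+\ell)$, with delay $\ell\ge1$.

An array $g$ is *adapted* if $g_t$ is $\mathcal F_t$-measurable for every $t$. Given a random set $A$, we write
$$\bar g_t(x)=\mathbb P(x\in A_t\mid\mathcal F_t),\qquad g^\circ_t(x)=\mathbb P(x\in A_t).$$

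**Lemma 3.2.** *We have $N_0(\bar g)=N_0(A)$ and $\big|\sqrt{N(A)}-\sqrt{N(\bar g)}\big|\le\sqrt{\ell\,I(A;X)}$.*

**Lemma 3.3.** *For every $\delta\in(0,1]$ there is an adapted array $y$ such that $|y-\sqrt{\bar g}|\le\delta$ in every entry and*
$$H(y)\le\big(1+\delta^{-2}I(A;X)\big)\log(2nm+1).$$

**Lemma 3.4.** *Let $L=C\log^2Q$. There are at most $L$ pairs $(c',A')$, with $c'\in(0,1]$ a constant and $A'$ an adapted random set, such that*
$$|B(\bar g)|\le1+\sum c'|B(A')|.$$
*Each pair satisfies $c'\mathbf 1_{A'}\le|\bar g-g^\circ|$ and*
$$c'^2\big(1+I(A';X)\big)\le L\big(1+I(A;X)\big),$$
$$c'^2\big(1+I(A';X)\big)M(A')\le L\big(1+I(A;X)\big)M(\bar g+g^\circ).$$

## 4. Main results

The first two theorems hold for every sequence with values in $[m]$.

**Theorem 4.1.** *For every array $g$ with entries in $[0,1]$ and every integer $q\ge1$,*
$$|B(g)|\le\Lambda\Big(\sqrt{(1+I(g;X))\,V}+a(q)+1\Big),\qquad V=M(g)+\sum_{\ell=1}^{q-1}\min\{M(g),a(\ell)\}.\tag{4.1}$$

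Independent variables satisfy $\sum_tI(X_t;Z)\le I(X;Z)$ for every $Z$. The following theorem extends this inequality to strong mixing.

**Theorem 4.2.** *For every random variable $Z$,*
$$\sum_{t=1}^nI(X_t;Z)\le\Lambda\big(I(X;Z)+a(1)+1/Q\big).\tag{4.2}$$

We now turn to ghost samples. Let $\tau_1,\dots,\tau_k$ be drawn from $[n]$ uniformly without replacement, independently of $X$. Put $X_\tau=(X_{\tau_1},\dots,X_{\tau_k})$.

**Theorem 4.3.** *Suppose that H1–H3 hold. Then, uniformly in $1\le k\le n$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_\tau\mid\tau)\,\|\,P^{\otimes k}\big)\le n^{o(1)}\,k\,(k/n)^r.\tag{4.3}$$
*Consequently, each of the following holds for a suitable coupling with a sample $X^*\sim P^{\otimes k}$ independent of $\tau$.*

*(i) If $k\le n^{\kappa-\epsilon}$ for a fixed $\epsilon>0$, then $\mathbb P(X_\tau\ne X^*)\to0$.*

*(ii) For any $k$, the expected fraction of indices $i$ with $X_{\tau_i}\ne X_i^*$ is at most $n^{o(1)}(k/n)^{r/2}$.*

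The next theorem uses all the observations.

**Theorem 4.4.** *Suppose that H1–H2 hold. Then, uniformly over finite classes $\mathcal G$ of functions from $[m]$ to $[0,1]$,*
$$\mathbb E\max_{g\in\mathcal G}\Big|\frac1n\sum_{t=1}^n\big(g(X_t)-\mathbb Eg(X_t)\big)\Big|\le n^{o(1)}\Big(\frac{\log(2|\mathcal G|)}{n}\Big)^{\kappa}.$$

For continuous data, divide $\mathbb R^d$ into cubic bins of width $b_n=\exp(-(\log n)^{3/2})$. Let $\tilde X_i$ be uniformly distributed on the bin containing $X_{\tau_i}$, independently over $i$ given $(X,\tau)$.

**Corollary 4.1.** *Suppose that H1 and H4 hold and that $k\le n^{\kappa-\epsilon}$ for a fixed $\epsilon>0$. Then the total variation distance between $(\tilde X_1,\dots,\tilde X_k)$ and an i.i.d. sample of size $k$ from $f$ tends to zero.*

**Remark.** Every statistic of $\tilde X_1,\dots,\tilde X_k$ therefore has, up to $o(1)$, its law under independence. This includes the direct and indirect frequency polygon modes of (Younso, 2023). It also transfers the limit laws for mode estimates of (Parzen, 1962), (Chernoff, 1964) and (Abraham et al., 2004), under their conditions on $f$, for every $\rho>0$. The price is that the sample size is $k$ instead of $n$.

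**Remark.** Some binning is necessary. Let the binary digits of $X_t\in[0,1]$ be independent stationary symmetric two-state Markov chains in $t$, with lag-one correlation $1/2$. The maximal correlation between two vectors made of independent pairs is the supremum of the maximal correlations of the pairs. This is the Csáki–Fischer theorem, see (Bradley, 2005, Theorem 5.1), and it gives $\alpha(\ell)\le2^{-\ell}$. Yet the digits of $X_s$ and $X_t$ agree with frequency $(1+2^{-|t-s|})/2$. So the law of every pair is singular with respect to the product of its marginals.

**Corollary 4.2.** *Suppose that H1 and H4 hold. Let $f_1,\dots,f_J$ be given densities satisfying the bounds in H4, where $J$ may depend on $n$. There is an estimator $\hat f\in\{f_1,\dots,f_J\}$ with*
$$\mathbb E\|\hat f-f\|_1\le3\min_j\|f_j-f\|_1+n^{o(1)}\big(\log(2J)/n\big)^\kappa.$$

For $\rho\ge1$, the metric entropy rate of (Yatracos, 1985) is thus attained up to $n^{o(1)}$ in every model that satisfies H4 with common constants, in any fixed dimension.

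### 4.1. Optimality

The following theorem shows that Theorem 4.3(i) cannot be improved, even by a procedure that looks at the data.

**Theorem 4.5.** *Let $\rho>0$, $m=\lceil n^{4\rho+9}\rceil$ and $k/n^\kappa\to\infty$. For any randomized maps $\Phi_n:[m]^n\to[m]^k$, there are sequences satisfying H3 and $\alpha(\ell)\le\ell^{-\rho}$ for which the total variation distance between the law of $\Phi_n(X)$ and $P^{\otimes k}$ is at least $1/2-o(1)$.*

For $\rho>1$ the best exponent is therefore $1/2$ under strong mixing, whereas absolute regularity allows $\rho/(1+\rho)$. Theorem 4.5 concerns arbitrary laws on the bins. It does not assert that Corollary 4.1 is optimal for a given Hölder class.

**Theorem 4.6.** *Let $\rho>0$ and $n=2^h$. There is a sequence satisfying H3 and $\alpha(\ell)\le n^{-\rho}$ for all $\ell\ge1$, with $\log m=O(\log^2n)$, that has the following properties.*

*(i) For a class $\mathcal G$ of $m$ indicator functions, the maximum in Theorem 4.4 is always at least $1/2$.*

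*(ii) The law of any $h+2$ of the observations is at total variation distance $1-o(1)$ from $P^{\otimes(h+2)}$.*

With $\rho=1$ and $q=1$, this example shows that $\Lambda$ in (4.1) cannot be replaced by $\exp(o(\sqrt{\log Q}))$. The sequences constructed for these two theorems are identically distributed but in general not stationary.

## 5. Proofs

We use several times the inequality $\mathrm{KL}(\mu\|\nu)\ge(\sqrt{\mu(E)}-\sqrt{\nu(E)})^2$, valid for every event $E$.

**Proof of Lemma 3.1.** Consider the matrix with entries $\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)$, indexed by the atoms of $\mathcal A$ and $\mathcal B$. Its bilinear form is at most $4\alpha(\mathcal A,\mathcal B)$ on vectors of signs. By Grothendieck's inequality, replacing the signs by vectors of norm at most one multiplies this bound by a constant smaller than $2$ (Krivine, 1979). □

**Proof of Lemma 3.2.** The first assertion is the tower property. The quantity $I(X_t;A\mid\mathcal F_t)$ is the divergence between the true law and the law under which $X_t$ and $A$ are conditionally independent given $\mathcal F_t$. Under these laws the event $\{X_t\in A_t\}$ has probabilities $p_t=\mathbb P(X_t\in A_t)$ and $p_t'=\mathbb E\bar g_t(X_t)$. By the triangle inequality in $\mathbb R^n$,
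$$\big(\sqrt{N(A)}-\sqrt{N(\bar g)}\big)^2\le\sum_t\big(\sqrt{p_t}-\sqrt{p'_t}\big)^2\le\sum_tI(X_t;A\mid\mathcal F_t).$$
For the forward family the last sum equals $I(A;X)$. For the backward family, put $i_t=I((X_s)_{s\ge t};A)$, with $i_t=0$ for $t>n$. The $t$-th term is at most $i_t-i_{t+\ell}$, so the sum is at most $\ell I(A;X)$. □

**Proof of Lemma 3.3.** Let $\omega_t$ be the conditional law of $A$ given $\mathcal F_t$. For a law $\nu$ on the subsets of $[n]\times[m]$, let $\nu(t,x)$ be the probability that the subset contains $(t,x)$. Thus $\omega_t(t,x)=\bar g_t(x)$.

Start with $\nu$ equal to the law of $A$, and visit the times in the order in which $\mathcal F_t$ increases. At time $t$, repeat the following update as long as some $x$ satisfies $|\sqrt{\nu(t,x)}-\sqrt{\bar g_t(x)}|>\delta$. Take the smallest such $x$, and put $u=\nu(t,x)$ and $p=\bar g_t(x)$. Define $u'$ by moving $\sqrt u$ a distance $\delta$ towards $\sqrt p$. Multiply $\nu$ by $u'/u$ on the subsets containing $(t,x)$, and by $(1-u')/(1-u)$ on the others.

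The update is well defined. Indeed, $\omega_t\ll\nu$ and $p\ne u$ force $0<u<1$. Also $u'$ lies strictly between $u$ and $p$, so the support of $\nu$ never changes. The update lowers $\mathrm{KL}(\omega_t\|\nu)$ by
$$p\log\frac{u'}u+(1-p)\log\frac{1-u'}{1-u}\ \ge\ u'\log\frac{u'}u+(1-u')\log\frac{1-u'}{1-u}\ \ge\ \delta^2.$$
The first inequality holds because $p-u'$ and $u'-u$ have the same sign. Hence the updates at time $t$ come to an end, and we then set $y_t(x)=\sqrt{\nu(t,x)}$. The array $y$ is adapted and has the required accuracy.

When we pass from $t$ to the next time $t'$, the current $\nu$ is $\mathcal F_t$-measurable. Therefore
$$\mathbb E\,\mathrm{KL}(\omega_{t'}\|\nu)-\mathbb E\,\mathrm{KL}(\omega_t\|\nu)=I(A;\mathcal F_{t'}\mid\mathcal F_t).$$
These increases add up to at most $I(A;X)$. The divergence starts at zero and stays nonnegative, so the expected number of updates is at most $\delta^{-2}I(A;X)$.

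Record each update by $(t,x)$ and the direction of the move, and end the record with a stop symbol. This is a prefix-free word over $2nm+1$ letters, and it determines $y$. Its entropy is at most its expected length times $\log(2nm+1)$. □

**Proof of Lemma 3.4.** Let $J=\lceil3\log_2Q\rceil$ and $z^0=\sqrt{g^\circ}$. For $1\le j\le J$, let $y^j$ be given by Lemma 3.3 with $\delta=2^{-j-1}$. In each entry, let $z^j$ be the point of $[y^j-\delta,y^j+\delta]$ nearest to $z^0$. This interval contains $\sqrt{\bar g}$. So, for $0\le j\le J$, $z^j$ lies between $z^0$ and $\sqrt{\bar g}$, and $|z^j-\sqrt{\bar g}|\le2^{-j}$. It follows that the adapted arrays $\Delta^j=(z^j)^2-(z^{j-1})^2$ satisfy
$$|\Delta^j|\le|\bar g-g^\circ|,\qquad(\Delta^j)^2\le16\cdot4^{-j}\min\{1,\bar g+g^\circ\}.\tag{5.1}$$

For $0\le i\le J$ and each sign, let $A'$ be the set of entries where $\Delta^j$ has that sign and the binary digit of $|\Delta^j|$ of value $c'=2^{-i}$ equals one. Discard the sets that are almost surely empty. At most $2J(J+1)$ pairs remain. The signed sum of the arrays $c'\mathbf 1_{A'}$ differs from $\bar g-g^\circ$ by at most $(J+2)2^{-J}$ in every entry. Since $B(g^\circ)=0$ and $2n(J+2)2^{-J}\le1$, the bound on $|B(\bar g)|$ follows.

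A set coming from $\Delta^j$ is a function of $(z^j,z^{j-1})$. By Lemma 3.3,
$$1+I(A';X)\le C4^j\big(1+I(A;X)\big)\log Q.$$
The remaining assertions follow from this bound, from $c'\mathbf 1_{A'}\le|\Delta^j|$ and from (5.1). □

**Proof of Theorem 4.1.** Write $g=\int_0^1\mathbf 1\{g>u\}du$. The information $I(\{g>u\};X)$ is at most $I(g;X)$, and $\sqrt V$ is a concave function of the mass. By Jensen's inequality it suffices to treat the case where $g$ is a set. Fix $M=M(g)$ and the corresponding $V$.

Remove from $g$ the entries with $P_t(x)<1/Q$. This changes the bias by at most $1$, and increases neither the mass nor the information. From now on all sets avoid these entries. This property is preserved by Lemma 3.4, since $c'\mathbf 1_{A'}\le|\bar g-g^\circ|$.

Call a pair $(c,A)$ with $0<c\le1$ *$(w,e)$-admissible* if
$$c^2\big(1+I(A;X)\big)\le w,\qquad c^2\big(1+I(A;X)\big)M(A)\le wM,\qquad c^2N_0(A)\le e.$$
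Let $\Gamma(w,e)$ be the supremum of $c|B(A)|$ over these pairs. Let $\Gamma^-(w,e)$ be the supremum over those for which $A$ is adapted to the forward family. We have to bound $\Gamma(1+I(g;X),n)$. Since $N(A)\le\mathbb E|A|\le QN_0(A)$ and $N_0(A)\le n$,
$$\Gamma(w,e)\le Q\sqrt{ne}\le1\quad\text{if }e\le Q^{-3}.\tag{5.2}$$

*One conditioning.* Take an admissible pair and a family $(\mathcal F_t)$ with delay $\ell$. Put
$$D=c\sqrt{\ell\,(1+I(A;X))\,M(A)}.$$
If $\ell I(A;X)\ge M(A)$, then $c|B(A)|\le cM(A)\le D$. Otherwise Lemma 3.2 gives $N(\bar g)\le4M(A)$ and $c|B(A)-B(\bar g)|\le3D$. In that case we also have $M(\bar g+g^\circ)=N(\bar g)+3N_0(A)\le7M(A)$, and we apply Lemma 3.4. After multiplying $L$ by $7$, we obtain in both cases
$$c|B(A)|\le3D+1+\sum cc'|B(A')|.\tag{5.3}$$
The sum has at most $L$ terms. Each $A'$ is adapted to $(\mathcal F_t)$, and each $(cc',A')$ is $(Lw,e')$-admissible with $e'=c^2N_0((\bar g-g^\circ)^2)$.

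*Conditioning on the past.* For the forward family, $D\le\sqrt{wV}$ and $N_0((\bar g-g^\circ)^2)\le N_0(\bar g^2)\le N_0(A)$. Hence
$$\Gamma(w,e)\le3\sqrt{wV}+1+L\,\Gamma^-(Lw,e).\tag{5.4}$$

*Conditioning on the future.* Fix $K\ge2$. Let $(c,A)$ be admissible, with $A$ adapted to the forward family. Split $A$ into at most $L$ pieces, one for each $u\in\{1,1/2,1/4,\dots\}$ with $u\ge1/Q$, by keeping the sections $A_t$ with $u/2<P_t(A_t)\le u$. Each piece is adapted, is contained in $A$ and is a function of $A$, so it is again admissible.

Consider one piece, still denoted by $A$, and let $T$ be the expected number of its nonempty sections. Then
$$|B(A)|\le T,\qquad M(A)\le2T,\qquad N_0(A)\ge uT/2.$$
If $T\le16Ka(q)$, then $c|B(A)|\le16Ka(q)$. Otherwise let $\ell\in[1,q]$ be the smallest integer with $16Ka(\ell)<T$, and apply (5.3) to the backward family with delay $\ell$. If $\ell=1$, then $D^2\le wV$. If $\ell\ge2$, then $M(A)\le32Ka(\ell-1)$, so that
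$$D^2\le w\,\ell\min\{M,32Ka(\ell-1)\}\le32KwV.$$

The vector $\mathbf 1_{A_t}\in L^2(P_t)$ is a function of $(X_s)_{s<t}$. Its conditional expectation $\bar g_t$ is a function of $(X_s)_{s\ge t+\ell}$. Both have norm at most $\sqrt u$, so Lemma 3.1 gives
$$N_0\big((\bar g-g^\circ)^2\big)=\sum_t\big(\mathbb E\langle\mathbf 1_{A_t},\bar g_t\rangle-\|g_t^\circ\|^2\big)\le8u\,a(\ell)\le\frac{uT}{2K}\le\frac{N_0(A)}K.$$
Adding up the pieces, we get
$$\Gamma^-(w,e)\le L\Big(17\sqrt{KwV}+16Ka(q)+1+L\,\Gamma(Lw,e/K)\Big).\tag{5.5}$$

*Iteration.* By (5.4) and (5.5),
$$\Gamma(w,e)\le20KL^3\big(\sqrt{wV}+a(q)+1\big)+L^3\,\Gamma(L^2w,e/K).$$
Start from $e=n\le Q$ and iterate $s=\lceil4\log Q/\log K\rceil$ times. By (5.2),
$$\Gamma(w,n)\le(20sK+1)L^{4s}\big(\sqrt{wV}+a(q)+1\big).$$
Since $\log L=O(\log\log Q)$, the choice $\log K=\sqrt{\log Q\log\log Q}$ gives (4.1). □

**Proof of Theorem 4.2.** Ignore the entries with $P_t(x)=0$. Put $R_t(x)=\mathbb P(X_t=x\mid Z)/P_t(x)$ and $\phi(u)=u\log u-u+1$. The left side of (4.2) equals $N_0(\phi(R))$.

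An entry with $P_t(x)<1/Q$ contributes at most $P_t(x)(1-\log P_t(x))\le(1+\log Q)/Q$. On the other entries $R\le Q$, and $\phi(u)\le4\log Q\,(u-1)^2/(u+1)$ for $0\le u\le Q$. With $v=(R-1)/(R+1)$, this gives
$$\sum_tI(X_t;Z)\le4\log Q\,\big(1+N_0(v^2(R+1))\big).$$

For $\delta\in\{1/2,1/4,\dots\}$ and each sign, let $A=\{\delta<\pm v\le2\delta\}$. This set is a function of $Z$. Hence $M(A)=N_0((R+1)\mathbf 1_A)$ and $B(A)=N_0(v(R+1)\mathbf 1_A)$. Theorem 4.1 with $q=1$ yields
$$\delta M(A)\le|B(A)|\le\Lambda\Big(\sqrt{(1+I(X;Z))M(A)}+a(1)+1\Big).$$
It follows that $\delta^2M(A)\le4\Lambda^2(1+I(X;Z)+a(1))$. The contribution of $A$ to $N_0(v^2(R+1))$ is at most $4\delta^2M(A)$. The entries with $|v|>1/Q$ are covered by $O(\log Q)$ such sets, and the others contribute at most $2n/Q^2$. After enlarging $C$, this proves (4.2) with $1$ in place of $1/Q$.

Now apply this weaker inequality to $\lceil Q\rceil$ independent copies of $(X,Z)$, with the sequences placed one after another and with $Q^3$ in place of $Q$. The left side, $I(X;Z)$ and $a(1)$ are all multiplied by $\lceil Q\rceil$. Dividing by $\lceil Q\rceil$ and enlarging $C$ again gives (4.2). □

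**Proof of Theorem 4.3.** We average information over random subsets, as in (Raghavendra and Tan, 2012). Extend $\tau$ to a uniform random permutation of $[n]$. All information quantities are computed for fixed $\tau$ and then averaged. Put
$$\psi(k)=\mathbb E\,I(X_{\tau_{k+1}};X_{\tau_1},\dots,X_{\tau_k})\quad(0\le k<n),\qquad\psi(n)=\log m.$$
Since $\tau$ is exchangeable, $\psi$ is nondecreasing. By the chain rule, the left side of (4.3) equals $\sum_{j<k}\psi(j)\le k\psi(k)$.

Let $k+k'\le n$. Put $Z=(X_{\tau_1},\dots,X_{\tau_k})$ and $S=\{\tau_{k+1},\dots,\tau_{k+k'}\}$. We apply Theorem 4.2, with $Q=\max(nm,16)$, to the sequence $Y=(X_t)_{t\in S}$ arranged in time order. The left side of (4.2) has mean $k'\psi(k)$. On the right side,
$$\mathbb E\,I(Y;Z)\le\sum_{j=1}^k\mathbb E\,I(X_{\tau_j};Y,X_{\tau_1},\dots,X_{\tau_{j-1}})\le k\,\psi(k+k').$$

The quantity $a(1)$ for $Y$ is at most the sum of $\alpha(\ell)$ over the gaps $\ell$ between consecutive points of $S$. The expected number of gaps of any given length is at most $k'^2/n$. By H1, the mean of $a(1)$ is therefore at most
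$$\frac{k'^2}n\sum_{\ell\le n/k'}C_0\ell^{-r}+k'C_0(k'/n)^r\le C_0(2+\log n)\,k'(k'/n)^r.$$
Consequently, with $C'$ depending only on $C_0$,
$$\psi(k)\le\Lambda\Big(\frac k{k'}\psi(k+k')+C'(k'/n)^r\log n\Big).\tag{5.6}$$

Let $R=\lceil\exp\sqrt{\log n\log\Lambda}\rceil$ and $\varphi(k)=(n/k)^r\psi(k)$. If $Rk>n$, then $\varphi(k)\le R\log m$. If $Rk\le n$, take $k'=(R-1)k$ in (5.6). Since $r\le1$, we get
$$\varphi(k)\le2\Lambda\,\varphi(Rk)+C'\Lambda R\log n.$$
At most $\log n/\log R$ iterations lead back to the first case. Under H2 we have $\Lambda=n^{o(1)}$. Hence $R=n^{o(1)}$ and $(2\Lambda)^{\log n/\log R}\le R^2=n^{o(1)}$. Thus $\max_k\varphi(k)\le n^{o(1)}$, which proves (4.3).

If $k\le n^{\kappa-\epsilon}$, the right side of (4.3) tends to zero. Pinsker's inequality and a maximal coupling for each value of $\tau$ give (i). By the inequality of (Marton, 1986), a law $\mu$ on $[m]^k$ can be coupled with $P^{\otimes k}$ so that the expected fraction of differing coordinates is at most $(\mathrm{KL}(\mu\|P^{\otimes k})/(2k))^{1/2}$. Together with Jensen's inequality this gives (ii). □

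**Proof of Theorem 4.4.** Let $\hat g$ maximize $\sum_t(g(X_t)-\mathbb Eg(X_t))$ over $\mathcal G\cup\{1-g:g\in\mathcal G\}$, and consider the array $g_t=\hat g$. The expectation to be bounded equals $B(g)/n$. We have $M(g)\le2n$ and $1+I(g;X)\le w:=1+\log(2|\mathcal G|)$, and we may assume $w\le n$. By Theorem 4.1,
$$\frac{B(g)}n\le\Lambda\bigg(\Big(\frac wn\Big(2+\sum_{\ell<q}\alpha(\ell)\Big)\Big)^{1/2}+\alpha(q)+\frac1n\bigg).$$
Take $q=n$ if $\rho\ge1$, and $q=\lceil(n/w)^{1/(1+\rho)}\rceil$ if $\rho<1$. □

**Proof of Corollaries 4.1 and 4.2.** Let $R_n=\exp((\log n)^{5/4})$. Give each bin that meets the ball $\{|x|\le R_n\}$ its own label, and give all other bins one common label. Then $\log m=O((\log n)^{3/2})$, and the labels of the observations satisfy H1–H3. By H4 the common label has probability $O(R_n^{-\gamma})=o(1/n)$. If $\tilde f$ denotes the average of $f$ over each bin, then
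$$\|f-\tilde f\|_1=O(R_n^db_n^\eta+R_n^{-\gamma})=o(1/n).\tag{5.7}$$

By Theorem 4.3(i), the labels of the subsample are within $o(1)$ in total variation of the labels of an i.i.d. sample. The common label occurs in either sample with probability $o(1)$. So $(\tilde X_1,\dots,\tilde X_k)$ is within $o(1)$ of an i.i.d. sample from $\tilde f$, and (5.7) gives Corollary 4.1.

The same estimates hold for the $f_j$. Hence the $L^1$ distances among $f,f_1,\dots,f_J$ differ by $o(1/n)$ from those among the corresponding laws $p,p_1,\dots,p_J$ of the label. The minimum distance estimate $\hat p$ satisfies
$$\|\hat p-p\|_1\le3\min_j\|p_j-p\|_1+4\Delta,$$
where $\Delta$ is the largest deviation of the empirical measure from $p$ on the sets $\{p_i>p_j\}$. This inequality holds for every sample, see (Devroye and Lugosi, 2001, Chapter 6). There are at most $J^2$ such sets, so Theorem 4.4 gives Corollary 4.2. □

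**Proof of Theorem 4.5.** By dropping output coordinates we may assume $k\le n$.

*The case $\rho\le1$.* Choose $\pi_n=o(n^{-\kappa})$ with $k\pi_n\to\infty$. Cut $[n]$ into blocks of length $\ell_n=\lceil n^{1/(1+\rho)}\rceil$. Independently, fill each block with the symbol $2$ with probability $\pi_n$, and with the symbol $1$ otherwise. For large $n$, $\alpha(\ell)\le\pi_n\le\ell^{-\rho}$ when $\ell<\ell_n$, and $\alpha(\ell)=0$ when $\ell\ge\ell_n$.

This sequence equals the constant sequence $(1,\dots,1)$ with probability at least $1-(n/\ell_n+1)\pi_n\to1$. The outputs of $\Phi_n$ on the two sequences are therefore within $o(1)$ in total variation. The two laws $P^{\otimes k}$ are at distance $1-o(1)$. So the error is at least $1/2-o(1)$ for one of the two sequences.

*The case $\rho>1$.* Take a prime $p\in[n^{2\rho+3},4n^{2\rho+3}]$. Call two points $(u,v)$ and $(u',v')$ of $\mathbb F_p^2$ adjacent if $v+v'=uu'$. Every point has $p$ neighbours. The adjacency matrix $W$ satisfies $W^2=p\,\mathr{Id}+\mathbf 1\mathbf 1^{\top}-W_0$, where $W_0$ is the positive semidefinite matrix indicating equal first coordinates. Hence the two members of a uniform adjacent pair have maximal correlation at most $p^{-1/2}$.

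Fix a perfect matching of $[n]$, with one index left single if $n$ is odd, and an injection $\sigma:\mathbb F_p^2\to[m]$. Independently, assign a uniform adjacent pair to each matched pair of indices, and a uniform point to the single index. Let $X_t$ be the image under $\sigma$ of the point assigned to $t$. Then $P$ is uniform on the range of $\sigma$. The Csáki–Fischer theorem gives $\alpha(\ell)\le p^{-1/2}\le n^{-\rho}$ for all $\ell$.

Let $G_\sigma$ be the set of $k$-tuples of distinct symbols in the range of $\sigma$, no two of which have adjacent preimages. Then $P^{\otimes k}(G_\sigma)\ge1-k^2/p\to1$.

Now choose the matching and $\sigma$ uniformly at random. The $X_t$ are distinct with probability at least $1-n^2/p$, and we condition on this event. Then $X$ is a uniform tuple of distinct symbols, independent of the matching. Given $X$, any other symbol belongs to the range of $\sigma$ with probability at most $p^2/(m-n)=o(1/k)$. Up to an event of probability $o(1)$, the output can thus lie in $G_\sigma$ only if it consists of $k$ distinct observations, no two of which are matched.

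The indices of these observations are independent of the matching. Revealing the partners of $\lfloor k/2\rfloor$ of them one at a time shows that they contain no matched pair with probability at most
$$\big(1-(k/2-1)/n\big)^{\lfloor k/2\rfloor}.$$
This tends to zero because $k^2/n\to\infty$. So $\mathbb P(\Phi_n(X)\in G_\sigma)\to0$ for some choice of the matching and of $\sigma$. □

**Proof of Theorem 4.6.** Take a prime $p\in[n^{2\rho+3},4n^{2\rho+3}]$. The alphabet is the set of one-dimensional subspaces, or lines, of $\mathbb F_p^{h+2}$. Thus $\log m=O(\log^2n)$.

Label the root of a binary tree of depth $h$ by a uniform hyperplane. Label the two children of each node by independent uniform subspaces of codimension one in the label of that node. Let $X_1,\dots,X_n$ be the labels of the leaves, from left to right. Each $X_t$ is a uniform line, and all of them lie in the hyperplane at the root.

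There are $m$ hyperplanes, and each has $P$-measure at most $1/p$. This proves (i). Moreover, $h+2$ independent lines span the whole space with probability at least $1-(h+2)/p$. This proves (ii).

It remains to bound $\alpha(1)$. The labels on the path from leaf $t$ to the root form a uniform complete flag $V_1\subset\dots\subset V_{h+1}$. Given this flag, the subtrees hanging off the path are independent, and the law of each depends only on the label of the node where it is attached. Let $U$ consist of $1$ and of the indices $i$ at which the subtree hangs to the left. Then $(X_s)_{s\le t}$ and $(X_s)_{s>t}$ are generated, with independent additional randomness, from $(V_i)_{i\in U}$ and $(V_j)_{j\notin U}$. It suffices to bound the maximal correlation $\varrho$ of these two partial flags. The following argument is of the kind used for walks between complementary faces in (Dikstein and Dinur, 2019).

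For finitely valued variables, the decomposition of the variance of $\mathbb E[F(\zeta)\mid\xi,\xi']$ given $\xi$ shows that
$$\varrho\big((\xi,\xi');\zeta\big)^2\le\varrho(\xi;\zeta)^2+\max_x\varrho(\xi';\zeta\mid\xi=x)^2.$$
Applying this repeatedly on both sides bounds $\varrho^2$ by a sum of at most $(h+1)^2$ terms. Each term is the squared maximal correlation of some $V_i$ and $V_j$, given certain other members of the flag.

If one of the fixed members lies between $V_i$ and $V_j$, the term is zero. Otherwise $V_i$ and $V_j$ correspond to members of dimensions $b<b'$ of a uniform flag in a quotient space of some dimension $D$. By the Markov property, the term is at most its value for $b'=b+1$.

Write $\langle j\rangle=(p^j-1)/(p-1)$. The Grassmann graph on the $b$-dimensional subspaces has second eigenvalue $p^2\langle b-1\rangle\langle D-b-1\rangle-1$, see (Brouwer et al., 1989, Theorem 9.3.3). The inclusion matrix between dimensions $b$ and $b+1$, multiplied by its transpose, equals the adjacency matrix of this graph plus $\langle D-b\rangle\,\mathrm{Id}$. Its largest eigenvalue is $\langle b+1\rangle\langle D-b\rangle$. So the term is at most
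$$\frac{p\,\langle b\rangle\langle D-b-1\rangle}{\langle b+1\rangle\langle D-b\rangle}\le\frac1p.$$
Therefore $\alpha(\ell)\le\alpha(1)\le(h+1)p^{-1/2}\le n^{-\rho}$. □
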